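# How Many Features Can FSMRank Select?

Claude

*Autonomous unpublished manuscript*

***Abstract*— FSMRank learns a linear ranking model under a weighted $\ell_1$ penalty and a redundancy penalty built from the absolute correlations between features. Without the second penalty, $N$ training documents never call for more than $N-1$ features. We ask what remains of this bound when the penalty is present. For convex instances, the worst case is $(1/2+o(1))N^2$ features. However, the objective is not always convex, and our main result is that no polynomial bound holds in general: on some training sets with one query and binary labels, every global minimizer selects at least $N^{\exp(c\sqrt{\log\log N})}$ features. Nevertheless, $\exp(O(\sqrt{N\log N}))$ features always suffice, however many candidates there are. The lower bound rests on $d\times d$ correlation matrices $R$ for which both $R$ and $|R|-2I$ have rank $d^{o(1)}$. The same construction gives a negative answer to a question of Beniamini, Linial, and Shraibman on rank and the Lovász number.**

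***Index Terms*— Correlation matrix, feature selection, learning to rank, Lovász number, model size.**

## I. Introduction

A ranking system must compute every selected feature for every document that it scores. The size of the learned model is therefore a basic property of a feature selection method. For the lasso, the sample controls this size: some solution has at most as many nonzero weights as there are observations [3].

Methods for ranking often penalize redundancy as well [2]. A representative method is FSMRank, due to Lai *et al.* [1]. It charges each pair of features the product of their absolute weights and their absolute Pearson correlation. Since this charge is meant to keep similar features out of the model, one might expect it to preserve the bound for the lasso.

The usual proof does not apply. It moves the weights in a direction along which the scores are fixed and the penalty is linear. Such a direction is easy to find if the matrix of the quadratic penalty has low rank. The correlation matrix of $N$ documents has rank less than $N$, but its entrywise absolute value can have arbitrarily large rank, and it can be indefinite.

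In this paper, we study the largest number of features that FSMRank can be forced to select from $N$ documents. We obtain three results.

1) On convex instances, this number lies between $\binom{N-1}{2}$ and $\binom{N+1}{2}$.
2) On arbitrary instances, it is finite and at most $\exp(O(\sqrt{N\log N}))$.
3) On arbitrary instances, it grows faster than every polynomial in $N$.

Thus the redundancy penalty can raise the size of the optimal model from linear to superpolynomial. We do not determine the exact growth rate in the general case.

Section II discusses earlier work. Section III formulates the question and states the theorems. Section IV describes the constructions, and Section V concludes. The remaining proofs are in the appendices.

## II. Related Work

### A. The Size of Sparse Models

Tibshirani [3] reviews the bound for the lasso and its extensions to other losses. The elastic net [4] has no such bound, because it gives equal weights to any number of copies of a feature.

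Quadratic penalties based on feature similarity appear in [1], [5], and [6]. The closest to FSMRank is the independently interpretable lasso of Takada *et al.* [5], which allows both squared and absolute correlations. Those authors note that their objective need not be convex. Their guarantee for local optima assumes a bound on the support size. We are not aware of earlier worst-case bounds on the support size under absolute correlations.

The redundancy penalty is also a weighted $1$-frame energy. Bilyk *et al.* [7] study the supports of measures minimizing such energies on the whole sphere, with no loss term.

### B. Low-Rank Matrices and Graphs

Our lower bounds need matrices with very few nonpositive eigenvalues. For adjacency matrices, Elphick *et al.* [9] construct graphs with $k$ nonpositive eigenvalues and $\Omega(k^{7/3})$ vertices, and they report examples with $\Omega(k^{8/3})$ vertices. They also review quadratic examples built from the Kneser graph on pairs, which underlies our convex instances. Our matrices face a different restriction: they must be absolute values of low-rank positive semidefinite matrices.

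We borrow several ideas.

- Matrices defined by the agreement pattern of two words were used by Razborov [10] to separate rank from chromatic number. Nisan and Wigderson [11] obtained superpolynomial separations by composing a low-degree Boolean function with itself.
- Linz [13] estimated the Lovász number of generalized Johnson graphs by comparing leading terms of eigenvalues. Our positivity argument is in the same spirit.
- We reduce rank by sampling characters, as with random Fourier features [16].
- The convex upper bound extends Gerzon's argument for equiangular lines [8].
- The general upper bound uses Gaussian rounding in the manner of [14] and [15].

The new ingredient is a Boolean function, built from a linear code, that has low degree and whose sign pattern is also realized by vectors in low dimension.

## III. Main Results

### A. Optimization Formulation

A training set consists of $N$ labeled documents, grouped into queries. Each document has $d$ features in $[0,1]$. We write the $i$th centered feature column as $\sigma_i x_i$, where $\sigma_i>0$ and $x_i$ is a unit vector. The vectors $x_i$ lie in a common subspace of $\mathbb R^N$ of dimension $N-1$.

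Following [1], the similarity of two features is $A_{ij}=|\langle x_i,x_j\rangle|$. The importance $s_i$ is the absolute correlation of feature $i$ with the labels, and it is assumed to be positive. The objective is

$$\psi(w)=\frac{\lambda_1}{2}|w|^TA|w|+\lambda_2\sum_{i=1}^d\frac{|w_i|}{s_i}+f(w),\qquad w\in\mathbb R^d, \tag{1}$$

where $\lambda_1,\lambda_2>0$. The loss $f(w)$ is the average of $(1-\langle w,X-X'\rangle)_+^2$ over the pairs of documents $X,X'$ in a common query with $X$ more relevant than $X'$. It depends on $w$ only through $\sum_i w_i\sigma_ix_i$. Since $\psi(w)\ge\lambda_2\|w\|_1$, a global minimizer exists.

Absolute values of vectors and matrices are entrywise. We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $J$ for the all-ones matrix. A correlation matrix is a positive semidefinite matrix with unit diagonal.

Minimizing (1) is equivalent to the program [1, eq. (2)] to which the FSMRank algorithm is applied. That program has variables $w^+,w^-\ge0$. Its loss depends on $w=w^+-w^-$ and its penalties depend on $w^++w^-$, which equals $|w|$ at every minimizer.

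The program is described as convex in [1]. This is correct exactly when $A\succeq0$, because the loss does not change when the same vector is added to $w^+$ and $w^-$. It is classical that the condition can fail. For four coplanar unit vectors at angles $0^\circ,45^\circ,90^\circ,135^\circ$, the matrix $A$ has the eigenvalue $1-\sqrt2$.

The *model size* of an instance is the smallest number of nonzero weights in a global minimizer of (1). Let $M(N)$ be the supremum of the model size over all training sets with at most $N$ documents, all $d$, and all $\lambda_1,\lambda_2>0$. Let $M_c(N)$ be the same supremum restricted to $A\succeq0$.

### B. The Convex Case

Theorem 1 determines $M_c(N)$ up to an additive $O(N)$.

*Theorem 1:* For $N\ge9$,
$$\binom{N-1}{2}\le M_c(N)<\binom{N+1}{2}.$$

Appendix I contains the proof.

### C. The General Case

Theorem 2 shows that every model can be pruned to a size that does not depend on $d$.

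*Theorem 2:* Let $j=\lceil\ln 4N\rceil$ and $\beta=\sqrt{2ej(N+2j)}$. For every training set with $N$ documents and every $w$, there is a $w'$ with fewer than $e^\beta$ nonzero entries such that $\psi(w')\le\psi(w)$ and all score differences on the training set are unchanged. In particular,
$$M(N)\le\exp\big(O(\sqrt{N\log N})\big).$$

Appendix II contains the proof.

Our main result is that this bound cannot be replaced by a polynomial.

*Theorem 3:* There is a constant $c>0$ such that, for all sufficiently large $N$,
$$M(N)\ge N^{\exp(c\sqrt{\log\log N})}.$$
The bound is attained by training sets with one query and binary labels, on which every global minimizer gives every feature a positive weight.

Theorem 3 follows from a statement about matrices. We call a correlation matrix $R$ *balanced* if $R\mathbf 1=0$ and all rows of $|R|$ have the same sum. For integers $t$ and $\ell$, put

$$\theta=(3/4)^t,\quad m=2^t,\quad n=m^t,\quad q=2^\ell,\quad d=q^n. \tag{2}$$

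*Theorem 4:* For every sufficiently large $t$ and every $\ell\ge n^2$, there is a balanced $d\times d$ correlation matrix $R$ with
$$\operatorname{rank}R\le d^{4\theta}\qquad\text{and}\qquad\operatorname{rank}(|R|-2I)\le d^{4\theta}.$$

Appendix III contains the proofs of Theorems 3 and 4.

Almost all eigenvalues of this $R$ equal $0$, while almost all eigenvalues of $|R|$ equal $2$. Apart from a few directions, the redundancy penalty therefore acts as a ridge penalty, which spreads the weight over all features. A few documents suffice to control the exceptional directions.

## IV. Constructions

### A. Training Sets

The following lemma turns a matrix into a ranking problem. It is proved in Appendix I.

*Lemma 1:* Let $R$ be a balanced $d\times d$ correlation matrix of rank $r$. Suppose that $|R|$ is positive definite on a subspace $V\subseteq\mathbf 1^\perp$ of codimension $k$ in $\mathbb R^d$. Then there is an instance with one query, binary labels, $r+k+1$ documents, and $d$ features, in which every global minimizer has only positive entries. Its similarity matrix can be taken arbitrarily close to $|R|$.

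### B. Convex Instances

Let $p\ge8$, and index the features by the two-element subsets of $[p]=\{1,\dots,p\}$. Put $H_{ST}=|S\cap T|$ and $\varepsilon=4/p$. The centered indicator vectors of these subsets have Gram matrix $H-\varepsilon J$, and they sum to zero. By symmetry,
$$R=\frac{H-\varepsilon J}{2-\varepsilon}$$
is a balanced correlation matrix, and its rank is at most $p-1$.

The negative entries of $R$ correspond to disjoint subsets, whose indicator matrix is $J-H+I$. Since $\varepsilon\le1/2$,

$$(2-\varepsilon)|R|=H-\varepsilon J+2\varepsilon(J-H+I)=(1-2\varepsilon)H+\varepsilon J+2\varepsilon I\succ0. \tag{3}$$

### C. Nonconvex Instances

Let $\Sigma$ be the matrix of signs of a correlation matrix $R$, with the diagonal changed to $-1$. Then

$$|R|-2I=\Sigma\circ R. \tag{4}$$

Rank is submultiplicative under $\circ$, so it suffices to make both $R$ and $\Sigma$ have low rank. We index the features by words of length $n$. The sign of a correlation will be a Boolean function $F$ of the set of positions at which the two words agree.

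*Lemma 2:* For every sufficiently large $t$, there are a function $F:2^{[n]}\to\{0,1\}$ and a nondecreasing function $\phi:2^{[n]}\to[0,\theta n]$ with the following properties.

1) $F([n])=1$, and $F(U)$ is a real polynomial of degree at most $\theta n$ in the indicator vector of $U$.
2) Call $T$ *good* if $F(T)=0$ or $T=[n]$. Every $U\subseteq[n]$ has a good superset $U^+$ with
$$\phi(U^+)-\phi(U)\ge|U^+\setminus U|.$$

The first property gives $\Sigma$ low rank. The second gives a positive semidefinite matrix with the required signs and a small diagonal, as we now describe.

Let $\Gamma=(\mathbb Z_2^\ell)^n$, a group of order $d$. For $z\in\Gamma$, let $T(z)=\{a\in[n]:z_a=0\}$. Put $Q=q-1$ and $K(z)=\kappa(T(z))$, where

$$\kappa(T)=\begin{cases}Q^{\phi(T)}\,2^{n(|T|+1)}&\text{if $T$ is good,}\\-1&\text{otherwise.}\end{cases} \tag{5}$$

*Lemma 3:* All Fourier coefficients of $K$ are nonnegative. Equivalently, the matrix $[K(x-y)]_{x,y\in\Gamma}$ is positive semidefinite.

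Both lemmas are proved in Appendix III. We have $|K|\ge1$ everywhere, while $K(0)$ is a small power of $d$. A small random sample of characters therefore reproduces every sign of $K$, and this sample gives $R$.

The construction also has a consequence for graphs. Let $B_G$ be the adjacency matrix of a graph $G$, and let $\vartheta(G)$ be its Lovász number [17]. Both $\vartheta(G)$ and the real rank of $B_G+I$ bound the Shannon capacity from above. Beniamini *et al.* [12] raise the question of whether $\operatorname{rank}(B_G+I)=\Omega(\vartheta(G))$ always holds. It fails by a factor of $d^{1-o(1)}$.

*Corollary 1:* For the parameters of Theorem 4, there is a graph $G$ on $d$ vertices with
$$\operatorname{rank}(B_G+I)\le d^{2\theta}\qquad\text{and}\qquad\vartheta(G)\ge d^{1-2\theta}.$$

Linz [13] obtained gaps of size $d^{1-\epsilon}$ between $\vartheta$ and the Shannon capacity by using rank modulo a prime. In Corollary 1 the matrix is $B_G+I$ itself, and its rank is small over the reals, hence over every field.

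*Remark 1:* The instances of Theorem 3 do not depend on ties or exact linear dependencies. The objective is continuous in the feature values, and all minimizers satisfy $\|w\|_1\le\psi(0)/\lambda_2=1/\lambda_2$. By compactness, they remain positive under small perturbations of the features. With $\lambda_1=0$, the same data admit a minimizer with at most $N-1$ features.

*Remark 2:* There is an obstacle to a much stronger lower bound based on (4). Suppose that $R$ has no zero entries and that $R$ and $\Sigma$ have rank at most $N$. The graph of positively correlated pairs has adjacency matrix $(J+\Sigma)/2$, of rank at most $N+1$. Its independent sets consist of pairwise obtuse vectors, so they have at most $N+1$ elements. Its chromatic number is thus at least $d/(N+1)$. The log-rank conjecture (see [11], [12]) would then force $d\le\exp((\log N)^{O(1)})$.

## V. Conclusion

We showed that the number of documents limits the model size of FSMRank, but much more weakly than it limits that of the lasso. The worst case is asymptotic to $N^2/2$ for convex instances. In general it is superpolynomial and subexponential.

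These statements concern exact global minimizers. The superpolynomial instances use very large $N$ and small regularization parameters, so they do not predict behavior on benchmark data. The main question left open is whether $M(N)\le\exp((\log N)^{O(1)})$.

## Appendix I
## Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1:* Realize $R$ as the Gram matrix of $d$ unit vectors in $\mathbb R^{r+1}$, each with coordinate sum zero. Let $y_0,\dots,y_r\in\mathbb R^d$ be the rows of the matrix that has these vectors as columns. Then
$$\sum_jy_j=0,\qquad\sum_jy_jy_j^T=R,\qquad\langle y_j,\mathbf 1\rangle=0,$$
where the last identity follows from $\mathbf 1^TR\mathbf 1=0$.

The space $V^\perp\cap\mathbf 1^\perp$ has dimension $k-1$. Choose $u_1,\dots,u_k$ that span it and sum to zero, and put $a_l=\mathbf 1+u_l$. The vectors $a_l$ span $V^\perp$ and have mean $\mathbf 1$. With $v^0=\mathbf 1/d$, we have $\langle a_l,v^0\rangle=1$ for every $l$.

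Let $\delta>0$ be small. The query has relevant documents $\delta a_1,\dots,\delta a_k$ and irrelevant documents $y_0,\dots,y_r$, so $N=r+k+1$. All feature values lie in $[-1,1]$. The map $h\mapsto(h+1)/2$ moves them into $[0,1]$ and only rescales $w$, $\lambda_1$, and $\lambda_2$, so we work with the original values. Implied constants below do not depend on $\delta$.

First, we compute the objective. Every feature column has sum $\delta k$, and the Gram matrix of the centered columns is $R+O(\delta^2)$. Hence
$$A=|R|+O(\delta^2),\qquad\sigma_i=1+O(\delta^2).$$
Every centered column has the same inner product $\delta k(1-k/N)>0$ with the label vector. Therefore $s_i=\gamma/\sigma_i$, where $\gamma>0$ does not depend on $i$.

Choose $\lambda_1=2\delta^7$ and $\lambda_2=\gamma\delta^5$, and substitute $v=\delta w$. This gives

$$\delta^{-4}\psi=\delta^{-4}f+\sum_i\sigma_i|v_i|+\delta\,|v|^TA|v|. \tag{I.1}$$

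By Jensen's inequality and $\sum_jy_j=0$,

$$f=\frac{1}{k(r+1)}\sum_{l,j}\big(1-\langle a_l,v\rangle+\delta^{-1}\langle y_j,v\rangle\big)_+^2\ \ge\ \frac1k\sum_l(1-\langle a_l,v\rangle)_+^2. \tag{I.2}$$

Moreover, $f=0$ at $v=v^0$.

Second, we locate the minimizers. Put $\mu=(v^0)^T|R|v^0$. At a global minimizer $v$, comparison with $v^0$ shows that (I.1) is at most $1+\delta\mu+O(\delta^2)$. Its three terms are nonnegative, so
$$\|v\|_1\le1+O(\delta),\qquad f=O(\delta^4).$$
By (I.2), $\langle a_l,v\rangle\ge1-O(\delta^2)$ for every $l$. Averaging over $l$ gives $\|v\|_1\ge\langle\mathbf 1,v\rangle\ge1-O(\delta^2)$. Substituting this into (I.1), we obtain
$$|v|^T|R|\,|v|\le\mu+O(\delta).$$

Let $\bar v$ be any limit point of minimizers as $\delta\to0$. Then $\|\bar v\|_1\le1$ and $\langle a_l,\bar v\rangle\ge1$ for every $l$. Since the $a_l$ have mean $\mathbf 1$, it follows that $\bar v\ge0$ and $\langle a_l,\bar v\rangle=1$ for every $l$. Thus $u=\bar v-v^0$ lies in $V$.

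The vector $|R|v^0$ is a multiple of $\mathbf 1$, so it is orthogonal to $u$. Hence
$$\mu\ge\bar v^T|R|\bar v=\mu+u^T|R|u,$$
and $u=0$. The minimizers are bounded and have $v^0$ as their only limit point. For small $\delta$, all of them therefore have only positive entries. ∎

*Proof of Theorem 1:* For the lower bound, take the matrix of Section IV-B with $p=N-1$. By (3), Lemma 1 applies with $V=\mathbf 1^\perp$ and $k=1$, and we may take $A\succ0$. The resulting instance has at most $N$ documents and model size $\binom{N-1}{2}$.

For the upper bound, suppose that $A\succeq0$, and write $A_{ij}=\langle v_i,v_j\rangle$. If some of the vectors $v_i$ are linearly independent, so are the corresponding matrices $v_iv_i^T$. These matrices have Gram matrix $A\circ A$, which is also the Gram matrix of the $x_ix_i^T$. The latter are symmetric operators on a space of dimension $N-1$. Hence

$$\operatorname{rank}A\le\operatorname{rank}(A\circ A)\le\binom N2. \tag{I.3}$$

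Let $w$ have signs $\epsilon_i$, and let $c\ne0$ be supported within the support of $w$. Define
$$w(\tau)_i=\epsilon_i(|w_i|+\tau c_i)$$
on the interval of those $\tau$ for which $|w|+\tau c\ge0$. This interval contains $0$ in its interior and has at least one finite endpoint. At a finite endpoint, the support is strictly smaller. If

$$\sum_ic_i\epsilon_i\sigma_ix_i=0\qquad\text{and}\qquad c^TAc=0, \tag{I.4}$$

then the score differences are constant on the interval and $\psi(w(\tau))$ is affine in $\tau$. This observation does not use $A\succeq0$.

Now let $w$ be a minimizer with the smallest support, and suppose that it has more than $\binom N2+N-1=\binom{N+1}{2}-1$ nonzero entries. By (I.3), some $c\ne0$ on this support satisfies $Ac=0$ and the first condition of (I.4). The affine function $\psi(w(\tau))$ has an interior minimum, so it is constant. An endpoint then gives a minimizer with smaller support, a contradiction. ∎

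## Appendix II
## Proof of Theorem 2

We need two classical inequalities.

*Lemma 4 (Motzkin and Straus [18]):* If a graph $G$ has independence number $\alpha$, then every vector $\xi\ge0$ satisfies
$$\xi^T(I+B_G)\xi\ge\frac1\alpha\Big(\sum_i\xi_i\Big)^2.$$

*Lemma 5 (Sidel'nikov [19]):* For unit vectors $x_1,\dots,x_D\in\mathbb R^N$ and an integer $j\ge1$,
$$\frac1{D^2}\sum_{a,b}\langle x_a,x_b\rangle^{2j}\ge\frac{1\cdot3\cdots(2j-1)}{N(N+2)\cdots(N+2j-2)}.$$

*Proof of Theorem 2:* Suppose that $w$ selects $D\ge e^\beta$ features. It suffices to remove one of them without increasing $\psi$ or changing the score differences.

First, we find $2N$ selected features with pairwise nonnegative correlations. Let $G$ join two selected features when their correlation is negative, and let $\alpha$ be its independence number. For a standard Gaussian vector $g\in\mathbb R^N$, put
$$\xi_a=\exp\big(\sqrt\beta\,\langle g,x_a\rangle-\beta/2\big).$$
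Then $\mathbb E\,\xi_a\xi_b=e^{\beta\langle x_a,x_b\rangle}$, which is at most $1$ on the edges of $G$. Taking expectations in Lemma 4 gives

$$\frac1\alpha\sum_{a,b}e^{\beta\langle x_a,x_b\rangle}\le De^\beta+D^2\le2D^2. \tag{II.1}$$

For every integer $i\ge0$, we have $\sum_{a,b}\langle x_a,x_b\rangle^i=\|\sum_ax_a^{\otimes i}\|^2\ge0$. We may therefore expand the exponential and keep only the term of degree $2j$. By Lemma 5,
$$\frac1{D^2}\sum_{a,b}e^{\beta\langle x_a,x_b\rangle}\ge\frac{\beta^{2j}}{2^j\,j!\,(N+2j)^j}\ge\Big(\frac{\beta^2}{2j(N+2j)}\Big)^j=e^j\ge4N.$$
Together with (II.1), this yields $\alpha\ge2N$.

Second, we move the weights within an independent set of size $2N$. The conditions
$$\sum_ic_i\epsilon_i\sigma_ix_i=0,\qquad\sum_ic_ix_i=0,\qquad\sum_ic_i=0$$
amount to at most $2N-1$ linear equations. They thus have a solution $c\ne0$ supported on this set. There $A_{ab}=\langle x_a,x_b\rangle$, so $c^TAc=\|\sum_ic_ix_i\|^2=0$, and (I.4) holds.

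Since $c$ has entries of both signs, the interval on which $w(\tau)$ is defined is bounded. At one of its endpoints, the affine function $\psi(w(\tau))$ is at most $\psi(w)$. This endpoint has smaller support and the same score differences. ∎

## Appendix III
## Proof of Theorems 3 and 4

We use the parameters (2), with $t$ sufficiently large and $\ell\ge n^2$. In particular, $100t/m\le\theta\le1/5$ and $\theta n\ge6$. We identify binary vectors with their supports.

*Proof of Lemma 2:* First, we choose a linear code $\mathcal C\subseteq\mathbb F_2^m$ such that

- every nonzero word of $\mathcal C$ has weight greater than $m/100$;
- every word of the dual code $\mathcal C^\perp$ has weight at most $3m/4$.

Let $\mathcal C^\perp$ be spanned by $m/8$ independent uniformly random vectors. Each nontrivial combination of them is uniform, so by Hoeffding's inequality its weight exceeds $3m/4$ with probability at most $e^{-m/8}$. There are at most $2^{0.09m}$ nonzero words of weight at most $m/100$, and each lies in $\mathcal C$ with probability $2^{-m/8}$. The total failure probability is at most $(2/e)^{m/8}+2^{-0.035m}<1$.

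For $b\in\{0,1\}^m$, the indicator of the code is

$$1_{\mathcal C}(b)=\frac1{|\mathcal C^\perp|}\sum_{y\in\mathcal C^\perp}\ \prod_{i\in y}(1-2b_i), \tag{III.1}$$

a real polynomial of degree at most $3m/4$.

Second, we define $F$. Take the complete $m$-ary tree of depth $t$ with leaf set $[n]$. Let $L_v$ be the set of leaves below a vertex $v$, with $L_v=\{v\}$ for a leaf. For a leaf $v$, let $F_v(U)$ be the indicator of $v\in U$. For an internal vertex $v$ with children $v_1,\dots,v_m$, let
$$F_v(U)=1_{\mathcal C}\big(1-F_{v_1}(U),\dots,1-F_{v_m}(U)\big).$$
Let $F$ be the function at the root. Since $0\in\mathcal C$, we have $F([n])=1$. By (III.1), the degree of $F$ is at most $(3m/4)^t=\theta n$. This proves property 1.

For an internal vertex $v$, put
$$Z_v(U)=\{i\in[m]:L_{v_i}\not\subseteq U\}.$$
Call $U$ *clean* if no $Z_v(U)$ is a nonzero codeword. For a clean $U$, induction from the leaves shows that $F_v(U)=1$ exactly when $L_v\subseteq U$. Thus every clean set is good.

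Third, we define $\phi$. For $Z\subseteq[m]$, let $\rho(Z)$ be the largest $j\ge0$ for which there is a chain
$$Z\subsetneq C_1\subsetneq\dots\subsetneq C_j,\qquad C_1,\dots,C_j\in\mathcal C.$$
The sets $C_1,\ C_2\setminus C_1,\dots,\ C_j\setminus C_{j-1}$ are disjoint nonzero codewords, so $\rho\le100$. The function $\rho$ does not decrease when $Z$ shrinks. Moreover, prepending $Z$ to a chain shows that

$$\rho(Z')\ge\rho(Z)+1\qquad\text{whenever }Z'\subsetneq Z\in\mathcal C. \tag{III.2}$$

Define
$$\phi(U)=\sum_{v\text{ internal}}\frac{|L_v|}{m}\,\rho(Z_v(U)).$$
Every summand is nondecreasing in $U$. On each of the $t$ internal levels, the sets $L_v$ partition $[n]$. Hence $0\le\phi\le100tn/m\le\theta n$.

Suppose that $U$ is not clean. Choose $v$ such that $Z_v(U)$ is a nonzero codeword, choose $i\in Z_v(U)$, and add all of $L_{v_i}$ to $U$. This adds between $1$ and $|L_v|/m$ elements. It strictly shrinks $Z_v(U)$, so by (III.2) it increases $\phi$ by at least $|L_v|/m$.

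After finitely many such steps we reach a clean set $U^+$. Summing over the steps gives property 2. ∎

*Proof of Lemma 3:* Let $\chi(z)=\prod_a\chi_a(z_a)$ be a character of $\Gamma$, and let $S$ be the set of positions at which $\chi_a$ is nontrivial. The sum of $\chi_a$ over the nonzero elements of $\mathbb Z_2^\ell$ is $-1$ for $a\in S$ and $Q$ for $a\notin S$. Therefore
$$\sum_zK(z)\chi(z)=Q^n\sum_{T\subseteq[n]}\nu(T),\qquad\nu(T)=(-1)^{|S\setminus T|}\,\kappa(T)\,Q^{-|S\cup T|}.$$

Call a term *leading* if $T$ is good and contains $S$. Leading terms are positive, and $T=[n]$ gives one. Let $\nu^*$ be the largest leading term.

Consider any other $T$, and put $U=S\cup T$. We claim that
$$|\nu(T)|\le Q^{\phi(U)-|U|}\,2^{n|U|}.$$
If $T$ is not good, this holds because $|\kappa(T)|=1$ and $\phi\ge0$. If $T$ is good, then $T\subsetneq U$, and it holds because $|T|+1\le|U|$ and $\phi(T)\le\phi(U)$.

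The set $U^+$ from Lemma 2 gives a leading term, and property 2 implies
$$\nu^*\ge\nu(U^+)=Q^{\phi(U^+)-|U^+|}\,2^{n(|U^+|+1)}\ge Q^{\phi(U)-|U|}\,2^{n(|U|+1)}.$$
Thus each of the fewer than $2^n$ other terms has absolute value at most $2^{-n}\nu^*$. The sum is therefore positive. ∎

*Proof of Theorem 4:* Since $\ell\ge n^2$, (5) gives

$$1\le K(0)\le q^{\theta n}\,2^{n(n+1)}\le q^{\theta n+2}. \tag{III.3}$$

Let $E$ be the $d\times d$ matrix with entries $E_{xy}=F(T(x-y))$, and let $\Sigma=J-2E$. The diagonal entries of $\Sigma$ equal $-1$. For $x\ne y$, the entry $\Sigma_{xy}$ is the sign of $K(x-y)$.

By property 1 of Lemma 2, both $E$ and $\Sigma$ are linear combinations of the indicator matrices of the events "$x_a=y_a$ for all $a\in S$," where $|S|\le\theta n$. Such a matrix has rank $q^{|S|}$. Hence

$$\operatorname{rank}E,\ \operatorname{rank}\Sigma\ \le\ 2^nq^{\theta n}\le q^{\theta n+1}. \tag{III.4}$$

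By Lemma 3, $K/K(0)$ is a convex combination of characters, all of which take the values $\pm1$. Draw $\chi^{(1)},\dots,\chi^{(r)}$ independently from the corresponding distribution, where
$$r=\lceil2K(0)^2\ln(4d)\rceil\le q^{2\theta n+5}<d.$$
Here we used (III.3) and $2\ln(4d)+1\le q$. Let $g$ be the average of the sampled characters. For each $z$, Hoeffding's inequality gives
$$\Pr\Big[\,\Big|g(z)-\frac{K(z)}{K(0)}\Big|\ge\frac1{K(0)}\Big]\le2\exp\Big(-\frac{r}{2K(0)^2}\Big)\le\frac1{2d}.$$
Fix a sample for which none of these $d$ events occurs. Since $|K|\ge1$, the functions $g$ and $K$ have the same sign everywhere.

As $r<d$, some character $\chi^{(0)}$ was not sampled. Define
$$R_{xy}=\chi^{(0)}(x-y)\,g(x-y)=\frac1r\sum_{i=1}^r(\chi^{(0)}\chi^{(i)})(x)\,(\chi^{(0)}\chi^{(i)})(y).$$
This is a correlation matrix of rank at most $r$. Each character $\chi^{(0)}\chi^{(i)}$ is nontrivial, so $R\mathbf 1=0$. The entry $|R_{xy}|=|g(x-y)|$ depends only on $x-y$, so $R$ is balanced.

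Finally, since $g(0)=1$, we have
$$|R|-2I=\Sigma\circ[g(x-y)]_{x,y}.$$
The second factor has rank at most $r$. By (III.4), both $R$ and $|R|-2I$ have rank at most
$$r\,q^{\theta n+1}\le q^{3\theta n+6}\le d^{4\theta}.\qquad∎$$

*Proof of Theorem 3:* For large $N$, choose
$$t=\Big\lfloor\tfrac12\sqrt{\log_2\log_2N}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\log_2N}{5\theta n}\Big\rfloor.$$
Then $n=2^{t^2}\le(\log_2N)^{1/4}$, so $\ell\ge n^2$. Moreover, $d=2^{\ell n}$ satisfies
$$N^{1/(10\theta)}\le d\le N^{1/(5\theta)}.$$

Take $R$ from Theorem 4, and let $V=\mathbf 1^\perp\cap\ker(|R|-2I)$. The matrix $|R|$ is positive definite on $V$, which has codimension at most $d^{4\theta}+1$. Lemma 1 gives an instance with at most $2d^{4\theta}+2\le d^{5\theta}\le N$ documents and model size $d$.

It remains to note that $1/(10\theta)=(4/3)^t/10\ge\exp(c\sqrt{\log\log N})$ for a suitable $c>0$ and all large $N$. ∎

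*Proof of Corollary 1:* The matrix $E$ is symmetric and binary, with unit diagonal. Let $G$ be the graph with $B_G+I=E$. The rank bound follows from (III.4).

The number $\vartheta(G)$ is the largest entry sum of a positive semidefinite matrix that has trace $1$ and vanishes on the edges of $G$ [17]. On those edges, $K(x-y)=-1$. By Lemma 3, the matrix with entries
$$\frac{K(x-y)+1}{d\,(K(0)+1)}$$
is feasible, and its entry sum is at least $d/(K(0)+1)$. By (III.3), this is at least $d^{1-2\theta}$. ∎

## References

[1] H.-J. Lai, Y. Pan, Y. Tang, and R. Yu, "FSMRank: Feature selection algorithm for learning to rank," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 24, no. 6, pp. 940–952, 2013.

[2] X. Geng, T.-Y. Liu, T. Qin, and H. Li, "Feature selection for ranking," in *Proc. ACM SIGIR*, 2007, pp. 407–414.

[3] R. J. Tibshirani, "The lasso problem and uniqueness," *Electron. J. Statist.*, vol. 7, pp. 1456–1490, 2013.

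[4] H. Zou and T. Hastie, "Regularization and variable selection via the elastic net," *J. Roy. Statist. Soc. B*, vol. 67, pp. 301–320, 2005.

[5] M. Takada, T. Suzuki, and H. Fujisawa, "Independently interpretable lasso: A new regularizer for sparse regression with uncorrelated variables," in *Proc. AISTATS*, 2018, arXiv:1711.01796.

[6] I. Rodriguez-Lujan, R. Huerta, C. Elkan, and C. Santa Cruz, "Quadratic programming feature selection," *J. Mach. Learn. Res.*, vol. 11, pp. 1491–1516, 2010.

[7] D. Bilyk, A. Glazyrin, R. Matzke, J. Park, and O. Vlasiuk, "Energy on spheres and discreteness of minimizing measures," arXiv:1908.10354, 2019.

[8] P. W. H. Lemmens and J. J. Seidel, "Equiangular lines," *J. Algebra*, vol. 24, pp. 494–512, 1973.

[9] C. Elphick, H. Kumar, S. Pragada, and T. J. Spier, "Resolution of a problem of Mohar on non-positive inertia," arXiv:2609.06319, 2026.

[10] A. A. Razborov, "The gap between the chromatic number of a graph and the rank of its adjacency matrix is superlinear," *Discrete Math.*, vol. 108, pp. 393–396, 1992.

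[11] N. Nisan and A. Wigderson, "On rank vs. communication complexity," *Combinatorica*, vol. 15, pp. 557–565, 1995.

[12] G. Beniamini, N. Linial, and A. Shraibman, "The Rank-Ramsey problem and the log-rank conjecture," arXiv:2405.07337, 2024.

[13] W. Linz, "$L$-systems and the Lovász number," arXiv:2402.05818, 2024.

[14] D. Karger, R. Motwani, and M. Sudan, "Approximate graph coloring by semidefinite programming," *J. ACM*, vol. 45, pp. 246–265, 1998.

[15] T. Rothvoss, "A direct proof for Lovett's bound on the communication complexity of low rank matrices," arXiv:1409.6366, 2014.

[16] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems*, vol. 20, 2007.

[17] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, pp. 1–7, 1979.

[18] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, pp. 533–540, 1965.

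[19] V. M. Sidel'nikov, "New bounds for densest packing of spheres in $n$-dimensional Euclidean space," *Math. USSR-Sb.*, vol. 24, pp. 147–157, 1974.
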